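# A short convergence proof for primal–dual hybrid gradient algorithms with a bounded dual domain

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorems of Bonettini and Ruggiero for primal–dual hybrid gradient algorithms. The setting is theirs: a finite dimensional convex problem with a bounded dual domain and a nonempty bounded solution set, primal steplengths that tend to zero and have a divergent sum, and dual steplengths that tend to infinity. We show that the objective values tend to the minimum and that the distance from the solution set tends to zero. For the explicit scheme we assume, as they do, bounded approximate subgradients with vanishing errors. For the implicit scheme, which includes the method of Zhu and Chan, the proof rests on one inequality in which the objective is evaluated at the new iterate. It needs no saddle point, no preliminary bound on iterates or subgradients, and no convergence theorem for subgradient methods. The two summability conditions of the original theorem are never used, and a short supplement also removes its Lipschitz hypothesis.

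**Keywords** Convex optimization · Primal–Dual Hybrid Gradient method · Total Variation · Diminishing steplengths

## 1 Introduction

Variational image restoration recovers an image by minimizing the sum of a data discrepancy and a regularization term, such as the Total Variation (TV) [15]. Many of these models can be written as

$$\min_{x\in X} f(x)\equiv f_0(x)+f_1(Ax), \tag{1}$$

where $f_0$ and $f_1$ are convex and the conjugate $f_1^*$ has a bounded domain.

The Primal–Dual Hybrid Gradient (PDHG) method of Zhu and Chan [17] alternates a dual ascent step of length $\tau_k$ with a primal descent step of length $\theta_k$. Special cases and modifications were analyzed in [10,5]. With constant steplengths the method can fail to converge [11]. Bonettini and Ruggiero [4] justified the variable steplengths used in practice. Their Theorem 2 treats an explicit primal step, and their Theorem 3 treats the implicit step of PDHG. The latter assumes that $f_0$ is locally Lipschitz in its domain, that $\theta_k\to0$, $\sum\theta_k=\infty$ and $\tau_k\to\infty$, and that

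$$\sum_{k}\theta_k/\tau_k<\infty,\qquad \sum_k\theta_k^2<\infty. \tag{2}$$

The proof in [4] reduces the implicit scheme to an $\varepsilon$-subgradient method. It first bounds the iterates by a primal–dual estimate around a saddle point. It then bounds the subgradients of $f_0$, transports them from the new iterate back to the old one, and shows that the resulting errors vanish. Finally it invokes a convergence theorem from [12]. A variable metric version of the explicit scheme, again based on $\varepsilon$-subgradients, is studied in [3]. The related analyses of proximal subgradient methods in [2,8,13] also evaluate the objective at the old iterate, and they assume bounds on subgradients of the term treated implicitly.

The aim of this note is to show that all these stages can be omitted. The implicit step already controls $f_0$ at the *new* iterate, so we leave it there. Only the term $f_1(Ax)$ has to be moved from one iterate to the other, and the bounded dual domain makes this immediate. For problems with a nonempty bounded solution set, the contributions are the following:

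- a complete proof of both theorems of [4], by one estimate for the dual step and one elementary convergence criterion (Theorems 1 and 2);
- the convergence of the implicit scheme, in distance and in value, for every proper lower semicontinuous convex $f_0$, under the sole steplength conditions $\theta_k\to0$, $\sum\theta_k=\infty$, $\tau_k\to\infty$ (Theorem 2 and Proposition 3).

The individual tools have earlier sources. Lemma 1 extends to all points the estimate that [4, Lemma 1] gives at the current iterate. Evaluating a proximal term at the new iterate is familiar from composite mirror descent [9] and model-based minimization [7]. Proposition 2 adapts the classical argument for divergent series steplengths (see [16,12]), and for the explicit scheme our proof is essentially that argument written out. The main simplification concerns the implicit scheme.

Section 2 contains the assumptions and the convergence criterion. Section 3 applies the criterion to the two schemes, and Section 4 specializes the results to TV restoration.

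## 2 Definitions and preliminary results

We use the Euclidean inner product and norm. Throughout, $f_0$ and $f_1$ are proper lower semicontinuous convex functions on $\mathbb R^n$ and $\mathbb R^m$, and $A\in\mathbb R^{m\times n}$. As in [4], we assume that

- the set $Y=\operatorname{dom}(f_1^*)$ has finite diameter $D$;
- the solution set $X^*$ of (1) is nonempty and bounded.

The feasible set is $X=C\cap\operatorname{dom}(f)$, with $C$ closed and convex. This covers both cases allowed in [4], namely a closed convex subset of $\operatorname{dom}(f)$ and $\operatorname{dom}(f)$ itself. We write $f^*$ for the minimum value in (1), and set $d(x)=\operatorname{dist}(x,X^*)$ and $L=\|A\|D$.

Since $f_1=f_1^{**}$ [14, §12], we have

$$f(x)=\sup_{y\in Y}F(x,y),\qquad F(x,y)=f_0(x)+\langle y,Ax\rangle-f_1^*(y). \tag{3}$$

The proper function $f_1$ is a supremum of affine functions with bounded slopes, so it is finite and Lipschitz. The function equal to $f$ on $X$ and to $+\infty$ elsewhere is lower semicontinuous, so $X^*$ is compact.

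The following inequality is standard (see for example [6]).

**Property 1** *Let $\varphi:X\to\mathbb R$ be convex, let $\theta>0$, and let $u$ minimize $\varphi(x)+\frac1{2\theta}\|x-v\|^2$ over $X$. Then, for all $z\in X$,*

$$\|u-z\|^2\le\|v-z\|^2-\|u-v\|^2-2\theta\big(\varphi(u)-\varphi(z)\big).$$

*Proof.* Set $\psi=2\theta\varphi+\|\cdot-v\|^2$. For $0<t<1$,

$$\psi(u)\le\psi((1-t)u+tz)\le(1-t)\psi(u)+t\psi(z)-t(1-t)\|u-z\|^2 .$$

Subtract $\psi(u)$, divide by $t$ and let $t\to0$. □

**Proposition 1** *For every $r>0$ there is $c>0$ such that $f(x)\ge f^*+c$ whenever $x\in X$ and $d(x)\ge r$.*

*Proof.* The set $K=\{u\in\mathbb R^n: d(u)=r\}$ is compact and contains no solution. By lower semicontinuity, $f\ge f^*+c$ on $K\cap X$ for some $c>0$. If $x\in X$ and $d(x)\ge r$, the segment from $x$ to a solution meets $K$ at a point $u\in X$, and $f(u)\le f(x)$ by convexity. □

### 2.1 A convergence criterion

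The primal steplengths $\theta_k>0$ will satisfy

**A1** $\ \theta_k\to0$;

**A2** $\ \sum_k\theta_k=\infty$.

Given a sequence $\{x^{(k)}\}$, we write $d_k=d(x^{(k)})$.

**Proposition 2** *Assume A1–A2. Suppose that $\{x^{(k)}\}\subset X$, that $\eta_k\to0$, and that*

$$d_{k+1}^2\le d_k^2-2\theta_k\Big(\min\{f(x^{(k)}),f(x^{(k+1)})\}-f^*-\eta_k\Big) \tag{4}$$

*for all $k$. Then $d_k\to0$.*

*Proof.* Fix $r>0$ and take $c$ from Proposition 1. For large $k$ we have $2\eta_k\le c$ and $c\theta_k\le r^2$, so (4) gives $d_{k+1}^2\le d_k^2+r^2$. If $d_{k+1}^2>2r^2$, then both $d_k$ and $d_{k+1}$ exceed $r$, and the minimum in (4) is at least $f^*+c$. Hence, for all large $k$,

$$d_{k+1}^2\le\max\{2r^2,\ d_k^2-c\theta_k\}. \tag{5}$$

By A2, such a sequence $d_k^2$ cannot stay above $2r^2$ forever. By (5), once it is at most $2r^2$ it remains so. Since $r$ is arbitrary, $d_k\to0$. □

## 3 The primal–dual scheme

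Both algorithms start from $x^{(0)}\in X$ and $y^{(0)}\in Y$. They share the dual step $y^{(k+1)}=(I+\tau_k\partial f_1^*)^{-1}(y^{(k)}+\tau_kAx^{(k)})$, that is,

$$y^{(k+1)}=\arg\max_{y\in Y}\ F(x^{(k)},y)-\frac1{2\tau_k}\|y-y^{(k)}\|^2 . \tag{6}$$

The dual steplengths $\tau_k>0$ will satisfy

**A3** $\ \tau_k\to\infty$.

We set $\varepsilon_k=D^2/(2\tau_k)$, so that A3 gives $\varepsilon_k\to0$.

**Lemma 1** *For all $x\in X$,*

$$F(x,y^{(k+1)})\le f(x)\le F(x,y^{(k+1)})+\varepsilon_k+L\|x-x^{(k)}\|.$$

*Proof.* The first inequality follows from (3). For $y\in Y$, the definition of $F$ gives

$$F(x,y)-F(x,y^{(k+1)})=\big[F(x^{(k)},y)-F(x^{(k)},y^{(k+1)})\big]+\langle y-y^{(k+1)},A(x-x^{(k)})\rangle. \tag{7}$$

By (6), the bracket is at most $\|y-y^{(k)}\|^2/(2\tau_k)\le\varepsilon_k$. The last term is at most $L\|x-x^{(k)}\|$. Take the supremum over $y\in Y$. □

### 3.1 Primal–explicit scheme

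**Algorithm 1.** For $k=0,1,\dots$, compute $y^{(k+1)}$ by (6). Choose $\delta_k\ge0$ and a $\delta_k$-subgradient $g^{(k)}$ of $f_0$ at $x^{(k)}$, which means that

$$f_0(z)\ge f_0(x^{(k)})+\langle g^{(k)},z-x^{(k)}\rangle-\delta_k\qquad\text{for all } z.$$

Then set

$$x^{(k+1)}=P_X\big(x^{(k)}-\theta_kw^{(k)}\big),\qquad w^{(k)}=g^{(k)}+A^Ty^{(k+1)}.$$

The projections $P_X$ are understood to exist, as they do when $X$ is closed. The next statement is [4, Theorem 2].

**Theorem 1** *Let $\{x^{(k)}\}$ be generated by Algorithm 1. If A1–A3 hold, $\delta_k\to0$ and $\{g^{(k)}\}$ is bounded, then $\operatorname{dist}(x^{(k)},X^*)\to0$ and $f(x^{(k)})\to f^*$.*

*Proof.* Since $Y$ is bounded, $\|w^{(k)}\|\le W$ for some constant $W$. Let $z$ be the solution nearest to $x^{(k)}$. Using Lemma 1 at $z$, the definition of $g^{(k)}$, and Lemma 1 at $x^{(k)}$, we obtain

$$f^*\ge F(z,y^{(k+1)})\ge f(x^{(k)})+\langle w^{(k)},z-x^{(k)}\rangle-\delta_k-\varepsilon_k. \tag{8}$$

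Projecting onto $X$ does not increase the distance from $z$ (Property 1 with $\varphi=0$). Therefore

$$d_{k+1}^2\le\|x^{(k)}-\theta_kw^{(k)}-z\|^2\le d_k^2-2\theta_k\Big(f(x^{(k)})-f^*-\delta_k-\varepsilon_k-\tfrac12W^2\theta_k\Big).$$

Proposition 2 gives $d_k\to0$. Then (8) gives $0\le f(x^{(k)})-f^*\le Wd_k+\delta_k+\varepsilon_k\to0$. □

### 3.2 Primal–implicit scheme

**Algorithm 2.** For $k=0,1,\dots$, compute $y^{(k+1)}$ by (6) and set

$$x^{(k+1)}=\arg\min_{x\in X}\ F(x,y^{(k+1)})+\frac1{2\theta_k}\|x-x^{(k)}\|^2 . \tag{9}$$

Completing the square shows that (9) is the step $x^{(k+1)}=(I+\theta_k\partial f_0^X)^{-1}(x^{(k)}-\theta_kA^Ty^{(k+1)})$ of [4], where $f_0^X$ is $f_0$ plus the indicator function of $X$. The next statement contains [4, Theorem 3], and does not require (2).

**Theorem 2** *Let $\{x^{(k)}\}$ be generated by Algorithm 2, and assume A1–A3. Then $\operatorname{dist}(x^{(k)},X^*)\to0$. If the restriction of $f_0$ to $X$ is continuous, in particular if $f_0$ is locally Lipschitz in its domain, then $f(x^{(k)})\to f^*$.*

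*Proof.* Let $z\in X^*$ and $s=\|x^{(k+1)}-x^{(k)}\|$. Apply Property 1 to (9), and then Lemma 1 at $z$ and at $x^{(k+1)}$:

$$\begin{aligned}\|x^{(k+1)}-z\|^2&\le\|x^{(k)}-z\|^2-s^2-2\theta_k\big(F(x^{(k+1)},y^{(k+1)})-F(z,y^{(k+1)})\big)\\&\le\|x^{(k)}-z\|^2-s^2-2\theta_k\big(f(x^{(k+1)})-\varepsilon_k-Ls-f^*\big).\end{aligned}$$

Since $2\theta_kLs-s^2\le L^2\theta_k^2$, it follows that

$$\|x^{(k+1)}-z\|^2\le\|x^{(k)}-z\|^2-2\theta_k\big(f(x^{(k+1)})-f^*-\eta_k\big),\qquad \eta_k=\varepsilon_k+\tfrac12L^2\theta_k\to0. \tag{10}$$

Choosing $z$ nearest to $x^{(k)}$ yields (4), so $d_k\to0$ by Proposition 2.

As $X^*$ is compact, every subsequence of $\{x^{(k)}\}$ has a further subsequence converging to a point of $X^*$. If $f_0$ is continuous on $X$, then so is $f$, and hence $f(x^{(k)})\to f^*$. □

This completes the proof of both theorems of [4].

### 3.3 Two supplements

The following results go beyond the statements in [4], and nothing above depends on them.

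**Proposition 3** *Under A1–A3, Algorithm 2 satisfies $f(x^{(k)})\to f^*$ even if $f_0$ is not continuous on $X$.*

*Proof.* Set $a_k=f(x^{(k)})-f^*\ge0$ and $s=\|x^{(k+1)}-x^{(k)}\|$. In (7), take $x=x^{(k+1)}$, bound $F(x^{(k)},y)$ by $f(x^{(k)})$, and take the supremum over $y$. Then compare $x^{(k+1)}$ with $x^{(k)}$ in (9). This gives

$$a_{k+1}-a_k\le F(x^{(k+1)},y^{(k+1)})-F(x^{(k)},y^{(k+1)})+Ls\le Ls-\frac{s^2}{2\theta_k}\le\tfrac12L^2\theta_k.$$

Fix $t>0$ and let $V_k=d_k^2+ta_k$. By the last inequality and (10),

$$V_{k+1}\le V_k-\theta_k\big(2a_{k+1}-2\eta_k-\tfrac12tL^2\big).$$

Put $B=1+L^2/4$. For large $k$ we have $2\eta_k\le t$ and, by Theorem 2, $d_{k+1}\le t$. Distinguishing the cases $a_{k+1}<Bt$ and $a_{k+1}\ge Bt$, we find

$$V_{k+1}\le\max\{(1+B)t^2,\ V_k-t\theta_k\}.$$

As with (5), it follows that eventually $V_k\le(1+B)t^2$, and hence $a_k\le(1+B)t$. Since $t$ is arbitrary, $a_k\to0$. □

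When (2) does hold, the usual quasi-Fejér argument (see [1,3]) gives convergence of the iterates, even if the solution is not unique.

**Corollary 1** *Under A1–A3 and (2), the sequence $\{x^{(k)}\}$ generated by Algorithm 2 converges to a point of $X^*$.*

*Proof.* By Theorem 2, some subsequence converges to a point $z\in X^*$. Condition (2) gives $\sum\theta_i\eta_i<\infty$, and (10) gives

$$\sup_{j\ge k}\|x^{(j)}-z\|^2\le\|x^{(k)}-z\|^2+2\sum_{i\ge k}\theta_i\eta_i.$$

Let $k\to\infty$ along the subsequence. □

## 4 Applications to Total Variation image restoration

Let $A$ be the discrete gradient multiplied by a regularization parameter $\beta>0$, and let $f_1(u)=\sum_{i=1}^n\|u_i\|$, with $u_i\in\mathbb R^2$. Then $Y$ is a product of $n$ unit discs, and $D=2\sqrt n$. The set $X^*$ is nonempty and bounded whenever $X$ is nonempty and $f$ is coercive on $X$. We denote the observed image by $b$.

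### 4.1 Gaussian noise

Take $f_0(x)=\frac12\|Hx-b\|^2$ and $X=\mathbb R^n$, and suppose that the null spaces of $H$ and $A$ intersect only at the origin. Then $f$ is coercive and Theorem 2 applies.

The deblurring steplengths of [17], $\tau_k=0.2+0.08k$ and $\theta_k=0.5/\tau_k$, satisfy A1–A3 and (2), so the iterates converge by Corollary 1. Theorem 2 also covers choices such as $\tau_k=1/\theta_k=\sqrt{k+1}$, for which both series in (2) diverge.

### 4.2 Poisson and impulse noise

For Poisson denoising with $b\ge0$, the discrepancy is

$$f_0(x)=\sum_i\big(b_i\log(b_i/x_i)+x_i-b_i\big)$$

on the nonnegative orthant. The logarithmic term is omitted when $b_i=0$, and is $+\infty$ when $x_i=0<b_i$. For impulse noise, the discrepancy is $f_0(x)=\|x-b\|_1$.

Both functions are convex, lower semicontinuous, coercive and continuous on their domains. Theorem 2 therefore applies under A1–A3. In the Poisson case there is no need to show that the iterates stay away from the singularity of the logarithm.

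## 5 Conclusions

For problems with a bounded dual domain and a nonempty bounded solution set, the convergence of PDHG under A1–A3 follows from the single inequality (10). Keeping $f_0$ at the new iterate removes the need to bound or transport its subgradients, and with it the preliminary analysis of the boundedness of the iterates. The summability conditions (2) are then needed neither for the distance from the solution set nor for the objective values. We use them only to show that the iterates converge to a single solution.

## References

1. Alber, Ya.I., Iusem, A.N., Solodov, M.V.: On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. Math. Program. **81**, 23–35 (1998)
2. Bello Cruz, J.Y.: On proximal subgradient splitting method for minimizing the sum of two nonsmooth convex functions. arXiv:1410.5477
3. Bonettini, S., Benfenati, A., Ruggiero, V.: Scaling techniques for ε-subgradient projection methods. arXiv:1407.6133
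4. Bonettini, S., Ruggiero, V.: On the convergence of primal–dual hybrid gradient algorithms for total variation image restoration. J. Math. Imaging Vis. **44**, 236–253 (2012)
5. Chambolle, A., Pock, T.: A first-order primal–dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
6. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)
7. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)
8. Díaz Millán, R., Pentón Machado, M.: Inexact proximal ε-subgradient methods for composite convex optimization problems. arXiv:1805.10120
9. Duchi, J., Shalev-Shwartz, S., Singer, Y., Tewari, A.: Composite objective mirror descent. In: Proceedings of COLT (2010)
10. Esser, E., Zhang, X., Chan, T.: A general framework for a class of first order primal–dual algorithms for convex optimization in imaging science. SIAM J. Imaging Sci. **3**, 1015–1046 (2010)
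11. He, B., You, Y., Yuan, X.: On the convergence of primal–dual hybrid gradient algorithm. SIAM J. Imaging Sci. **7**, 2526–2537 (2014)
12. Larsson, T., Patriksson, M., Strömberg, A.-B.: On the convergence of conditional ε-subgradient methods for convex programs and convex–concave saddle-point problems. European J. Oper. Res. **151**, 461–473 (2003)
13. Lin, J., Rosasco, L., Villa, S., Zhou, D.-X.: Modified Fejér sequences and applications. arXiv:1510.04641
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Rudin, L., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D **60**, 259–268 (1992)
16. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)
17. Zhu, M., Chan, T.F.: An efficient primal–dual hybrid gradient algorithm for total variation image restoration. CAM Report 08-34, UCLA (2008)
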